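# On closedness conditions, cancellation, and finite dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix $A$, a closed convex set $C_1$, and a polyhedron $C_2$ containing the origin, Ujvári proved that $(AC_1)+C_2$ is closed if and only if $C_1+A^{-1}(C_2)$ is closed. We show that in a Banach space this equivalence fails for every infinite-dimensional closed convex set $C_2\ni0$ whose lineality space has infinite codimension. The operator $A$ of the counterexample has closed range and one-dimensional kernel, and neither dimension assumption can be dropped. The main step is a construction: for every infinite-dimensional compact convex set $S$ in a Hausdorff locally convex space, there is a compact convex set $Q$ with an extreme point whose removal does not change $Q+S$. Finally, we determine the closed convex sets in $\mathcal R^m$ that can replace the polyhedron in the accompanying recession cone criterion.

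**Mathematics Subject Classifications.** 52A07, 90C25, 46B20, 52A20.

## 1 Introduction

Strong duality in convex programming can be expressed through the closedness of one of the sets
$$(AC_1)+C_2,\qquad C_1+A^{-1}(C_2),$$
where $A$ is linear and $C_1$, $C_2$ are convex. Ujvári's paper [20] starts from a theorem about these sets in which $C_2$ is a polyhedron. We ask how far that assumption can be relaxed.

All spaces are real, and the dimension of a set means the dimension of its linear span. For a nonempty closed convex set $C$ in a Banach space $Y$, the *barrier cone*, the *recession cone* and the *lineality space* are
$$\operatorname{bar}C=\{a\in Y^*:\inf\nolimits_C a>-\infty\},$$
$$\operatorname{rec}C=\{z\in Y:a(z)\ge0\ \ (a\in\operatorname{bar}C)\},\qquad \operatorname{lin}C=\operatorname{rec}C\cap(-\operatorname{rec}C).$$
We write $\operatorname{ri}$ and $\operatorname{cl}$ for relative interior and closure.

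**THEOREM 1.1** ([19]; [20], Theorem 1.1). *Let $A\in\mathcal R^{m\times n}$, let $C_1\subseteq\mathcal R^n$ be a nonempty closed convex set, and let $C_2\subseteq\mathcal R^m$ be a polyhedron containing the origin. Consider the statements*

*a) $(A^T\operatorname{bar}C_2)\cap\operatorname{ri}(\operatorname{bar}C_1)\ne\emptyset$,*

*b) $A^{-1}(-\operatorname{rec}C_2)\cap\operatorname{rec}C_1\subseteq-\operatorname{rec}C_1$,*

*c) $(AC_1)+C_2$ is closed,*

*d) $C_1+A^{-1}(C_2)$ is closed.*

*Then a) $\Leftrightarrow$ b) $\Rightarrow$ c) $\Leftrightarrow$ d).*

We require $0\in C_2$ so that $A^{-1}(C_2)$ is nonempty. When that set is empty, d) carries no information.

Statements c) and d) also make sense for a bounded operator $A$ between Banach spaces. Taking $C_2=\{0\}$ and $C_1$ the whole space shows that the range $L$ of $A$ must be assumed closed. Put $C:=AC_1$. Since $C_1+A^{-1}(C_2)=A^{-1}(C+(C_2\cap L))$, the open mapping theorem gives
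$$\text{d) holds}\iff C+(C_2\cap L)\text{ is closed}.\tag{1}$$
The set in (1) equals $(C+C_2)\cap L$, so c) always implies d).

Our main result, Theorem 3.1, concerns the converse. For **every** infinite-dimensional closed convex set $C_2\ni0$ whose lineality space has infinite codimension, there are $A$ with closed range and a closed convex $C_1$ such that d) holds and c) fails. Hence no further hypothesis on such a set, whether compactness, nonempty interior, or some form of infinite-dimensional polyhedrality, can restore the equivalence.

The obstruction is a failure of cancellation. Rådström's law [15] says that
$$x+S\subseteq C+S\ \Longrightarrow\ x\in C\tag{2}$$
when $S$ is nonempty and bounded and $C$ is closed and convex. Versions for unbounded sets can be found in [5] and [3]. If $S$ is compact and finite-dimensional, then (2) holds for every convex $C$ ([11], Lemma 2, applied in the span of $S$).

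For particular infinite-dimensional $S$, such as a Hilbert ball, it is easy to see that the closedness of $C$ cannot be omitted. The closest earlier work known to us is that of Husain and Tweddle [6] and Roy [17] on extreme points of sums of compact convex sets, and that of Sterna-Karwat [18] on the cones for which all compact sets have maximal points. Our task is different in that the compact convex set $S$ is prescribed and arbitrary, and $C$ has to be a projection of a closed convex set.

We will use the following classical results.

**THEOREM 1.2.**

*i) (James [8].) A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

*ii) (Odell and Rosenthal [13].) If a separable Banach space $X$ has no subspace isomorphic to $\ell_1$, then every element of $X^{**}$ is the weak-star limit of a sequence from $X$.*

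*iii) (Mazur, see [14].) A continuous convex function on a separable Banach space has a unique subgradient at each point of a dense set.*

*iv) (Mirkil [12].) A convex cone in $\mathcal R^m$ is polyhedral if all its linear images are closed.*

*v) (Lindenstrauss [10].) Every infinite-dimensional dual Banach space has a finite-dimensional subspace whose unit ball is not a polytope.*

A *block sequence* of $(u_j)$ is a sequence $w_k=\sum_{j\in I_k}\lambda_ju_j$, where $I_1<I_2<\cdots$ are finite index sets. Every infinite-dimensional Banach space contains a normalized basic sequence $(u_j)$. There is then a constant $\kappa$ such that
$$|\mu_k|\le\kappa\Big\|\sum_i\mu_iw_i\Big\|\tag{3}$$
for every normalized block sequence $(w_i)$ of $(u_j)$. In a reflexive space all these block sequences are weakly null. (See [1].)

Section 2 contains the construction for compact convex sets. Section 3 derives the main result and shows that its assumptions are needed. Section 4 returns to matrices and finds the exact range of validity of a) $\Leftrightarrow$ b) and of b) $\Rightarrow$ c).

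## 2 Removable extreme points

In this section we show that (2), without closedness of $C$, fails for every infinite-dimensional compact convex set.

In the next four lemmas, $X$ is an infinite-dimensional separable Banach space. The set $T\subseteq X^*$ is weak-star compact and convex, contains $0$, and $\operatorname{conv}(T\cup-T)$ is the unit ball of $X^*$. Put
$$m(x):=\max\{s(x):s\in T\}.$$
Then $m$ is nonnegative, sublinear and 1-Lipschitz, and $\|x\|=\max\{m(x),m(-x)\}$.

Borrowing a term from infinite-horizon optimization, we call a sequence $(x_j)$ in $X$ *overtaking* if there are numbers $\varepsilon_j>0$ with the following property: for each $s\in T$ there is $t\in T$ such that
$$t(x_j)\ge s(x_j)+\varepsilon_j\quad\text{for all large }j.$$

**LEMMA 2.1.** *Let $x_j\in X$ and $\varepsilon_j>0$. Suppose that for each $s\in T$ there is an index $n$ such that*
$$m(x)-s(x)\ge\sum_j\lambda_j\varepsilon_j\tag{4}$$
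*for every finite sum $x=\sum_{j\ge n}\lambda_jx_j$ with $\lambda_j\ge0$. Then $(x_j)$ is overtaking.*

*Proof.* Fix $s$, a corresponding $n$, and $k\ge n$. The compact convex set
$$\big\{\big(t(x_j)-s(x_j)-\varepsilon_j\big)_{j=n}^k:t\in T\big\}$$
meets the nonnegative orthant, since otherwise strong separation would give coefficients violating (4). The points $t$ that are mapped into the orthant form nonempty weak-star compact sets, which decrease as $k$ grows. Any $t$ in their intersection has the required property. $\square$

The next proof begins by stabilizing block sequences. This idea comes from James's treatment of $\ell_1$ [7] and from the types of Krivine and Maurey [9].

**LEMMA 2.2.** *If $X$ has a subspace isomorphic to $\ell_1$, then an overtaking sequence exists.*

*Proof.* Choose $u_j\in X$ and $c>0$ such that
$$c\sum|\lambda_j|\le\Big\|\sum\lambda_ju_j\Big\|\le\sum|\lambda_j|$$
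for all finite sums. Call a block sequence an *$\ell_1$-block sequence* if $\sum_{j\in I_k}|\lambda_j|=1$ for every $k$. This relation between sequences is transitive. Put
$$p(y,w):=\max\{m(y+w),\,m(y-w)\}.$$
This function is convex and even in $w$, and convex and 1-Lipschitz in $y$.

*Step 1. There are an $\ell_1$-block sequence $(v_k)$ of $(u_j)$ and a function $\tau$ such that $p(y,w_k)\to\tau(y)$ for every $y\in X$ and every $\ell_1$-block sequence $(w_k)$ of $(v_k)$.*

First fix one point $y$, and let
$$\alpha:=\lim_{n\to\infty}\inf\Big\{p\Big(y,\sum_{j\ge n}\lambda_ju_j\Big):\sum|\lambda_j|=1\Big\},$$
the sums being finite. Choose an $\ell_1$-block sequence $(v_k)$ with $p(y,v_k)\to\alpha$, and let $(w_k)$ be an $\ell_1$-block sequence of $(v_k)$. The definition of $\alpha$ gives $\liminf p(y,w_k)\ge\alpha$. As $w_k$ is a convex combination of vectors $\pm v_i$ with $i\ge k$, we also have $\limsup p(y,w_k)\le\alpha$.

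Apply this argument successively to the points $y_1,y_2,\ldots$ of a dense set. We obtain sequences $v^1,v^2,\ldots$, each an $\ell_1$-block sequence of the preceding one. Pick $v_k$ from $v^k$ so far out that, for every $i$, the tail $(v_k)_{k\ge i}$ is an $\ell_1$-block sequence of $v^i$. The claim then holds at every $y_i$, and by the Lipschitz property at every $y$.

The function $\tau$ is convex and 1-Lipschitz, and $\tau(0)=\lim\|v_k\|\ge c$.

*Step 2. For every $y\in X$ and every $\ell_1$-block sequence $(w_k)$ of $(v_k)$,*
$$m(y+w_k)\to\tau(y).\tag{5}$$

If not, then after passing to a subsequence $m(y+w_k)\to\gamma<\tau(y)$. The vectors $z_k:=(w_{2k-1}-w_{2k})/2$ form an $\ell_1$-block sequence of $(v_k)$, and
$$m(y\pm z_k)\le\tfrac12m(y\pm w_{2k-1})+\tfrac12m(y\mp w_{2k}).$$
Thus $\limsup p(y,z_k)\le(\gamma+\tau(y))/2<\tau(y)$, contrary to Step 1.

*Step 3.* By Theorem 1.2 iii), there is $y_0$ with $\|y_0\|<c/2$ at which $\tau$ has a unique subgradient $s_0$. Clearly $\|s_0\|\le1$. Change the signs of the $v_k$ so that $s_0(v_k)\le0$ for all $k$. This does not affect (5). We show that
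$$x_k:=y_0+v_k,\qquad\varepsilon_k:=1/k$$
satisfy the hypothesis of Lemma 2.1.

Suppose that it fails for some $s\in T$. Then for every $n$, some convex combination $x$ of the $x_j$, $j\ge n$, satisfies $0\le m(x)-s(x)<1/n$. Hence $(v_k)$ has an $\ell_1$-block sequence $(w_k)$ with nonnegative coefficients such that
$$m(y_0+w_k)-s(y_0+w_k)\to0.$$
By (5), $s(w_k)\to\tau(y_0)-s(y_0)$. Therefore
$$\tau(y)=\lim m(y+w_k)\ge\lim s(y+w_k)=\tau(y_0)+s(y-y_0)\qquad(y\in X).$$
So $s$ is a subgradient of $\tau$ at $y_0$, that is, $s=s_0$. But then
$$0\ge\lim s_0(w_k)=\tau(y_0)-s_0(y_0)\ge c-2\|y_0\|>0,$$
a contradiction. $\square$

**LEMMA 2.3.** *If $X$ is reflexive, then an overtaking sequence exists.*

*Proof.* Take a normalized basic sequence $(u_j)$, and $\kappa$ as in (3). We first find a normalized block sequence $(x_j)$ and a constant $c>0$ such that
$$m(x)\ge c\|x\|\quad\text{for all finite nonnegative combinations }x\text{ of the }x_j.\tag{6}$$
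If some tail of $(u_j)$ has this property, we use it. Otherwise there is a normalized block sequence $(w_k)$ with $m(w_k)\le2^{-k-1}/\kappa$. Put $x_k:=-w_k$. For $x=\sum\lambda_kx_k$ with $\lambda_k\ge0$, inequality (3) gives
$$m(-x)\le\sum\lambda_km(w_k)\le\|x\|/2.$$
Hence $m(x)=\|x\|$, and (6) holds with $c=1$.

Let $\varepsilon_j:=c\,2^{-j-1}/\kappa$, and fix $s\in T$. There is an $n$ such that $|s(x)|\le c\|x\|/2$ on the span of the $x_j$, $j\ge n$. Indeed, otherwise we could construct a normalized block sequence that is not weakly null. For $x=\sum_{j\ge n}\lambda_jx_j$ with $\lambda_j\ge0$, it follows from (6) and (3) that
$$m(x)-s(x)\ge c\|x\|/2\ge\sum\lambda_j\varepsilon_j.$$
Lemma 2.1 applies. $\square$

**LEMMA 2.4.** *An overtaking sequence exists in every case.*

*Proof.* We may assume that $X$ is not reflexive and has no subspace isomorphic to $\ell_1$. If $T$ were weakly compact in $X^*$, then so would be the unit ball $\operatorname{conv}(T\cup-T)$, and $X$ would be reflexive. By Theorem 1.2 i), some $f\in X^{**}$ therefore has no maximum on $T$. By Theorem 1.2 ii), $f$ is the weak-star limit of a sequence $(x_j)$ in $X$.

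Given $s\in T$, choose $t\in T$ with $f(t)>f(s)$. Then $t(x_j)\ge s(x_j)+1/j$ for all large $j$. $\square$

We are ready for the construction.

**THEOREM 2.1.** *Let $S$ be an infinite-dimensional compact convex set in a Hausdorff locally convex space $E$. There is a compact convex set $Q$ with $0\in Q\subseteq S-S$ such that $C:=Q\setminus\{0\}$ has the following properties:*

*i) $C$ is convex and not closed, and in particular $0$ is an extreme point of $Q$;*

*ii) $C$ is the projection to $E$ of a closed convex subset of $E\times\mathcal R$;*

*iii) $C+S=Q+S$.*

*Proof.* Translate $S$ so that $0\in S$. The restrictions to $S$ of the functionals in $E^*$ form an infinite-dimensional space. Take a subspace of countably infinite dimension, and let $X$ be its closure in the space of continuous functions on $S$ with the maximum norm.

Evaluation maps $S$ affinely and weak-star continuously onto a set $T\subseteq X^*$ containing $0$. By the bipolar theorem, the weak-star compact set $\operatorname{conv}(T\cup-T)$ is the unit ball of $X^*$. Lemma 2.4 gives an overtaking sequence $(x_j)$, with constants $\varepsilon_j$. Choose $a_j\in E^*$ such that $|a_j+2x_j/\varepsilon_j|\le1/2$ on $S$. Then
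$$\text{for each }s\in S\text{ there is }t\in S\text{ with }a_j(s-t)\ge1\text{ for all large }j.\tag{7}$$

Define
$$G:=\big\{(x,\theta)\in E\times[0,1]:\ x\in\theta(S-S),\ \ a_j(x)\ge\theta-1/j\ \ (j=1,2,\ldots)\big\}.$$
This set is compact and convex, and contains $(0,0)$. Let $Q$ be its projection to $E$. For $(x,\theta)\in G$, we have $x=0$ if and only if $\theta=0$. Hence $C$ is the projection of $G\cap\{\theta>0\}$, and is convex.

The set $C$ is also the projection of
$$\{(x,\rho)\in E\times\mathcal R:\ (x,\theta)\in G\text{ and }\theta\rho\ge1\text{ for some }\theta\in[0,1]\}.$$
The latter arises from a closed convex subset of $E\times[0,1]\times\mathcal R$ by projecting along the compact factor. It is therefore closed and convex, which proves ii).

Let $s\in S$, and take $t$ from (7). The inequality $\theta a_j(s-t)\ge\theta-1/j$ holds for all $\theta\ge0$ when $j$ is large. For the finitely many other $j$, it holds when $\theta>0$ is small. Thus $\theta(s-t)\in C$ for some $\theta\in(0,1]$, and
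$$s=\theta(s-t)+\big((1-\theta)s+\theta t\big)\in C+S.$$
This proves iii). It also shows that $Q$ contains a nondegenerate segment ending at $0$, so $C$ is not closed. $\square$

**COROLLARY 2.1.** *For a nonempty compact convex set $S$ in a Hausdorff locally convex space, the following are equivalent:*

*i) $S$ is finite-dimensional;*

*ii) the cancellation law (2) holds for every point $x$ and every convex set $C$;*

*iii) a convex set $C$ is closed whenever $C+S$ is closed;*

*iv) for every compact convex set $Q$ and every extreme point $p$ of $Q$, the set $p+S$ contains an extreme point of $Q+S$.*

*Proof.* The implication i) $\Rightarrow$ ii) was recalled in Section 1. As $(\operatorname{cl}C)+S\subseteq\operatorname{cl}(C+S)$, ii) implies iii).

Assume i), take $Q$ and $p$ as in iv), and put $C:=Q\setminus\{p\}$. By ii), the convex set $C+S$ does not contain $p+S$. Since $S$ is the convex hull of its extreme points, $p+s\notin C+S$ for some extreme point $s$ of $S$. Suppose that $p+s$ is the midpoint of $q_1+s_1$ and $q_2+s_2$, where $q_i\in Q$ and $s_i\in S$. Then $(q_1+q_2)/2=p$, so $q_1=q_2=p$ and $s_1=s_2=s$. This proves iv).

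If i) fails, take $Q$ and $C$ from Theorem 2.1. They violate iii). Moreover, every $s\in S$ equals $q+s'$ with $q\in C$ and $s'\in S$. So $s$ is the midpoint of the distinct points $q+s$ and $s'$ of $Q+S$, and iv) fails for $p=0$. $\square$

## 3 Closedness in Banach spaces

We now pass from compact sets to arbitrary closed convex sets.

Let $S\ni0$ be a closed convex set in a Banach space $Y$. We call $S$ *admissible* if
$$C+(S\cap L)\text{ is closed}\ \Longrightarrow\ C+S\text{ is closed}$$
whenever $L$ is a closed subspace of $Y$ and $C$ is the projection to $L$ of a closed convex subset of $L\times\mathcal R$. By (1), this is the implication d) $\Rightarrow$ c) for $C_2=S$ and the operators
$$A:L\times\mathcal R\to Y,\qquad A(y,\rho)=y.\tag{8}$$

**LEMMA 3.1.** *Let $S$ be admissible.*

*i) The set $S+M$ is closed for every closed subspace $M$. Consequently, bounded operators of finite rank map $S$ onto closed sets, and each $a\in\operatorname{bar}S$ attains its infimum on $S$.*

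*ii) For every closed subspace $Z$, the set $S\cap Z$ is admissible in $Z$.*

*iii) The image of $S$ in $Y/\operatorname{lin}S$ is admissible and contains no line.*

*Proof.* For i), take $C=L=M$. The consequences follow by letting $M$ be the kernel of the operator. For ii), note that $C+(S\cap Z)=(C+S)\cap Z$ if $C\subseteq Z$.

For iii), let $q$ be the quotient map. As $S=q^{-1}(qS)$, the set $qS$ is closed and contains no line. If $L'$, $C'$ is a pair as in the definition for the quotient, then $L:=q^{-1}(L')$, $C:=q^{-1}(C')$ is such a pair for $Y$. Furthermore,
$$C+(S\cap L)=q^{-1}\big(C'+(qS\cap L')\big),\qquad C+S=q^{-1}(C'+qS).$$
A set in the quotient is closed exactly when its preimage is closed, so the claim follows. $\square$

**LEMMA 3.2.** *Let $S$ be admissible, and suppose that $a\in Y^*\setminus\{0\}$ has exactly one minimizer $v$ on $S$. Then every nonempty section $S_\beta:=\{s\in S:a(s)=\beta\}$ is weakly compact.*

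*Proof.* Let $u\in Y^*$ be linearly independent of $a$, and put $M:=\ker a\cap\ker u$. Choose $x$ with $a(x)=a(v)$ and $u(x)<u(v)$. The uniqueness of $v$ gives $x\notin S+M$. As $S+M$ is closed, some $b\in Y^*$ satisfies $b(x)<\inf_{S+M}b$. This functional vanishes on $M$, so $b=\lambda u+\mu a$. From $b(x)<b(v)$ we get $\lambda>0$.

It follows that $u$ is bounded below on $S_\beta$. Its infimum is attained, because $(a,u)(S)$ is closed in $\mathcal R^2$. Multiples of $a$ are constant on $S_\beta$. Thus every continuous linear functional attains its infimum on $S_\beta$. The set is bounded by the uniform boundedness principle, and weakly compact by Theorem 1.2 i). $\square$

A standard random perturbation supplies such functionals.

**LEMMA 3.3.** *Let $Y$ be separable, and let $S$ be admissible and contain no line. For every $d\in\operatorname{bar}S$ and $\eta>0$, some $a\in Y^*$ with $\|a-d\|\le\eta$ has exactly one minimizer on $S$.*

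*Proof.* Since $\operatorname{lin}S=\{0\}$, the functionals in $\operatorname{bar}S$ separate the points of $Y$. By the Lindelöf property of $Y\setminus\{0\}$, a sequence $(d_j)$ of them already does so. Rescale them so that $\|d_j\|\le2^{-j}\eta$ and $\inf_Sd_j\ge-2^{-j}$. For $\xi\in[0,1]^{\mathbb N}$ put
$$a_\xi:=d+\sum_j\xi_jd_j,\qquad\varphi(\xi):=\inf\nolimits_Sa_\xi.$$

The function $\varphi$ is finite, concave and upper semicontinuous, and hence Borel. A concave function of one variable is differentiable outside a countable set. By Fubini's theorem for the product Lebesgue measure, all partial derivatives $\partial_j\varphi(\xi)$ exist at some $\xi\in(0,1)^{\mathbb N}$.

By Lemma 3.1 i), $a_\xi$ has a minimizer on $S$. Let $s$ be any minimizer. If $\xi_j$ is changed by $h$, the new value of $\varphi$ is at most $\varphi(\xi)+h\,d_j(s)$. Hence $d_j(s)=\partial_j\varphi(\xi)$ for every $j$, and these equations determine $s$. $\square$

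**LEMMA 3.4.** *An admissible set that contains no line is finite-dimensional.*

*Proof.* Suppose that such a set $S$ contains an infinite linearly independent sequence. By Lemma 3.1 ii), we may replace $Y$ by the closed span of this sequence and $S$ by the corresponding section. Then $Y$ is separable and infinite-dimensional, and $\operatorname{span}S$ is dense in $Y$.

*Case 1: some $d\in\operatorname{bar}S$ takes both positive and negative values on $S$.*

By Lemma 3.3, there is $a\in Y^*$ that takes both signs on $S$ and has a unique minimizer $v$. Choose $w\in S$ with $a(w)>0$, and put $L:=\ker a$. By Lemma 3.2, $S_0=S\cap L$ is weakly compact. Every point of $S\setminus L$ has a proper convex combination with $v$ or with $w$ that lies in $L$. Thus $S\subseteq\operatorname{span}(S_0\cup\{v,w\})$, and $S_0$ is infinite-dimensional.

Apply Theorem 2.1 to $S_0$, in the space $L$ with its weak topology. The resulting set $C=Q\setminus\{0\}$ is the projection of a closed convex subset of $L\times\mathcal R$. The sum $C+S_0=Q+S_0$ is weakly compact, and hence closed. On the other hand,
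$$(C+S)\cap(v+L)=C+v$$
is not closed. This contradicts admissibility.

*Case 2: every $d\in\operatorname{bar}S$ is nonnegative on $S$ or nonpositive on $S$.*

We first show that $S$ is a cone. Suppose that some nonzero $d\in\operatorname{bar}S$ is nonpositive on $S$. Since $\operatorname{bar}S$ separates points, it contains some $d'$ that is linearly independent of $d$. Replacing $d'$ by $-d'$ if necessary, we may assume that $d'\ge0$ on $S$.

The segment $[d,d']\subseteq\operatorname{bar}S$ is covered by two nonempty closed sets: its members that are nonnegative on $S$, and those that are nonpositive on $S$. By connectedness these sets meet. We obtain a nonzero functional vanishing on $S$, which is impossible. Thus $\inf_Sd=0$ for all $d\in\operatorname{bar}S$, and $S$ is a cone.

By Lemma 3.3, some $a\in Y^*$ is positive on $S\setminus\{0\}$. By Lemma 3.2, the base $B:=\{s\in S:a(s)=1\}$ is weakly compact. Let $(b_j)$ be dense in $B$, and put $b:=\sum_j2^{-j}b_j\in B$. A functional that is nonnegative on $S+\mathcal Rb$ vanishes at $b$, hence at every $b_j$, and hence on $Y$. As the cone $S+\mathcal Rb$ is closed, it equals $Y$.

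Consequently, every vector of $L:=\ker a$ is a nonnegative multiple of a vector of $B-b$. So $U:=B-B$ is a bounded, closed, symmetric, convex and absorbing subset of $L$. By Baire's theorem, it is the unit ball of an equivalent norm on $L$.

Let $u_1,\ldots,u_k\in Y^*$. By Lemma 3.1 i) and Theorem 1.2 iv), the cone $(a,u_1,\ldots,u_k)(S)$ is polyhedral. Therefore $(u_1,\ldots,u_k)(B)$ and $(u_1,\ldots,u_k)(U)$ are polytopes. The dual norm of $\sum\lambda_iu_i|_L$, as a function of $\lambda$, is the support function of the second polytope. Thus every finite-dimensional subspace of $L^*$ has a polytope as its unit ball, contrary to Theorem 1.2 v). $\square$

Our main result follows.

**THEOREM 3.1.** *Let $C_2$ be a closed convex set containing the origin in a Banach space $Y$. Suppose that $C_2$ is infinite-dimensional and that $\operatorname{lin}C_2$ has infinite codimension in $Y$. Then there are a closed subspace $L\subseteq Y$ and a closed convex set $C_1\subseteq L\times\mathcal R$ such that, for the operator $A$ in (8), the set $C_1+A^{-1}(C_2)$ is closed and the set $(AC_1)+C_2$ is not.*

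*Proof.* Suppose, on the contrary, that $C_2$ is admissible, and put $N:=\operatorname{lin}C_2$. By Lemmas 3.1 iii) and 3.4, we have $C_2\subseteq Z:=N+W$ for some finite-dimensional subspace $W$. The subspace $Z$ is closed. By the assumptions, both $N$ and $Y/Z$ are infinite-dimensional.

Take a normalized basic sequence $(e_j)$ in $N$, with $\kappa$ as in (3). Take also vectors $f_j\in Y$ with $\|f_j\|\le2^{-j-1}/\kappa$ whose images form a basic sequence in $Y/Z$. On the closed span of the $e_j$, define
$$J\Big(\sum\lambda_je_j\Big):=\sum\lambda_j(e_j+f_j).$$
Since $\|Jx-x\|\le\|x\|/2$, the range $M$ of $J$ is closed.

All finite sums of the $f_j$ lie in $N+M\subseteq C_2+M$, and the latter set is closed by Lemma 3.1 i). Hence
$$\sum_jf_j=s+J\Big(\sum_j\lambda_je_j\Big)$$
for some $s\in C_2$ and some convergent series $\sum\lambda_je_j$. Passing to $Y/Z$, we find that $\lambda_j=1$ for all $j$. But then the series diverges, a contradiction. $\square$

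The kernel of $A$ cannot be made smaller in general. If $A$ is injective with closed range and $C_2$ is weakly compact, then c) holds for every closed convex $C_1$.

The next theorem shows that neither dimension assumption can be omitted. A cone in $Y$ is called *polyhedral* if it is finitely generated or is the intersection of finitely many closed homogeneous halfspaces.

**THEOREM 3.2.** *Let $C_2=K+P\subseteq Y$ contain the origin, where $K$ is a finite-dimensional compact convex set and $P$ is a polyhedral cone. Then c) and d) are equivalent for every bounded operator $A$ with closed range from a Banach space to $Y$, and every convex set $C_1$.*

*Proof.* We use the notation of (1). Suppose that $C+(C_2\cap L)$ is closed.

First let $P$ be generated by $g_1,\ldots,g_k$, and let $q:Y\to Y/L$ be the quotient map. For $r\in P$, the polyhedron $\{\lambda\ge0:\sum\lambda_iqg_i=qr\}$ is the sum of its recession cone and the convex hull of its vertices. Each vertex is supported on linearly independent vectors $qg_i$, so its norm is at most a constant times $\|qr\|$. Hence, with $\gamma$ independent of $r$, we can write
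$$r=r'+r'',\qquad r'\in P\cap L,\quad r''\in P,\quad\|r''\|\le\gamma\|qr\|.\tag{9}$$

If $y\in K$ and $y+r\in L$, then $\|qr\|=\|qy\|$ is bounded. Thus (9) gives $C_2\cap L=K_0+(P\cap L)$, where $K_0$ is the intersection of $C_2\cap L$ with a large closed ball. By Corollary 2.1, applied to $K_0$, the set $C+(P\cap L)$ is closed.

Now let $c_i+r_i\to x$, with $c_i\in C$ and $r_i\in P$. The vectors $qr_i$ are bounded, so along a subsequence $r_i''\to r''\in P$. Then $x-r''\in C+(P\cap L)$, and $x\in C+P$. Hence $C+P$ is closed, and so is $C+P+K$.

If $P$ is an intersection of finitely many halfspaces, let $\pi$ be the quotient map onto the finite-dimensional space $Y/\operatorname{lin}P$. The closed set $C+(C_2\cap L)\subseteq L$ is invariant under translations by $\ker(\pi|_L)$. Its image $\pi C+(\pi C_2\cap\pi L)$ is therefore closed. By the first part, $\pi C+\pi C_2$ is closed, and its preimage is $C+C_2$. $\square$

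For bounded sets and for cones, the two theorems give a complete answer.

**COROLLARY 3.1.** *Let $C_2\ni0$ be a closed convex set in a Banach space. Consider the property that c) and d) are equivalent for all bounded operators $A$ with closed range and all closed convex sets $C_1$.*

*i) A bounded set $C_2$ has this property if and only if it is finite-dimensional.*

*ii) A cone $C_2$ has this property if and only if it is polyhedral.*

*Proof.* Theorem 3.2 gives sufficiency. Conversely, by Theorem 3.1, either $C_2$ is finite-dimensional or $\operatorname{lin}C_2$ has finite codimension. This proves i). For ii), apply Lemma 3.1 and Theorem 1.2 iv) to $C_2$ in the first case, and to its image modulo $\operatorname{lin}C_2$ in the second. $\square$

## 4 Recession conditions

In this section $A$ is a matrix, and we examine the remaining implications of Theorem 1.1.

For polyhedra and the identity matrix, b) $\Rightarrow$ c) is Theorem 20.3 of [16]. Known sufficient conditions on $C_2$ also include retractiveness ([2], Section 1.4) and continuity in the sense of Gale and Klee [4]. We give a condition that is both necessary and sufficient. For a cone $D$, put $D^*:=\{z:z^Tu\ge0\ (u\in D)\}$.

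The following lemma adapts Mirkil's theorem to cones that need not be closed.

**LEMMA 4.1.** *Let $D\ni0$ be a convex cone in $\mathcal R^m$ that is not polyhedral. Then there are a subspace $W\supseteq D\cap(-D)$ and a vector $z\in W$ such that*
$$z\in(D\cap W)^*,\qquad z\notin D^*+W^\perp.\tag{10}$$

*Proof.* Put $N:=D\cap(-D)$. Both sets in (10) are invariant under $W^\perp$, so the requirement $z\in W$ can be met by projecting. If the lemma fails, then $(D\cap W)^*=D^*+W^\perp$ for every $W\supseteq N$. The sum of the cone $D^*\subseteq N^\perp$ with any subspace of $N^\perp$ is then closed. By Theorem 1.2 iv), $D^*$ is polyhedral, and so is $\operatorname{cl}D$.

Hence there is $u\in(\operatorname{cl}D)\setminus D$. For $W:=N+\mathcal Ru$, we have $D\cap W\subseteq N-\mathcal R_+u$. Any $z\in N^\perp$ with $z^Tu<0$ lies in $(D\cap W)^*$ but not in $D^*+W^\perp$, a contradiction. $\square$

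**THEOREM 4.1.** *Let $C_2\subseteq\mathcal R^m$ be a nonempty closed convex set, and put $D:=\operatorname{bar}C_2$. Let $n$, the matrix $A\in\mathcal R^{m\times n}$, and the nonempty closed convex set $C_1\subseteq\mathcal R^n$ vary freely.*

*i) Statements a) and b) are always equivalent if and only if $D$ is polyhedral.*

*ii) Statement b) always implies c) if and only if $C_2+M$ is closed for every subspace $M$, and $D+\mathcal Rd$ is polyhedral for every nonzero $d\in D$.*

*Proof.* i) If $D$ is polyhedral, then the polyhedron $D^*$ has the same barrier and recession cones as $C_2$, and Theorem 1.1 applies.

Otherwise take $W$ and $z$ from Lemma 4.1. Let $A$ be the identity, and let $C_1:=W^\perp-\mathcal R_+z$. The second relation in (10) gives $(-D^*)\cap C_1\subseteq W^\perp$, so b) holds. By the first relation, $D$ misses
$$\operatorname{ri}(\operatorname{bar}C_1)=\{u\in W:u^Tz<0\},$$
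so a) fails.

ii) *Sufficiency.* Assume b). If no nonzero $d\in D$ satisfies $A^Td\in\operatorname{bar}C_1$, then the convex set $(AC_1)+C_2$ lies in no halfspace, and so equals $\mathcal R^m$.

Otherwise fix such a $d$. The polyhedral cone $(D+\mathcal Rd)^*$ is contained in $\operatorname{rec}C_2$, so b) holds with this cone in place of $C_2$. By Theorem 1.1, we have $A^T(d'+\lambda d)\in\operatorname{ri}(\operatorname{bar}C_1)$ for some $d'\in D$ and $\lambda\in\mathcal R$. Adding $|\lambda|A^Td$, we obtain $a\in D$ with $A^Ta\in\operatorname{ri}(\operatorname{bar}C_1)$.

Put $N:=\operatorname{lin}C_1$, $C_1':=C_1\cap N^\perp$ and $C_2':=C_2+AN$. Then
$$(AC_1)+C_2=(AC_1')+C_2'.$$
The set $C_2'$ is closed, and $a$ is bounded below on it because $A^Ta\perp N$. The functional $A^Ta$ is positive on the nonzero recession directions of $C_1'$, so its sublevel sets in $C_1'$ are compact. If $Ax_i+y_i$ converges, with $x_i\in C_1'$ and $y_i\in C_2'$, then $a^TAx_i$ is bounded above. Along a subsequence both $x_i$ and $y_i$ converge, and c) follows.

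*Necessity.* Let $A$ be the identity. Every subspace $C_1=M$ satisfies b), so $C_2+M$ is closed.

Suppose that $D+\mathcal Rd$ is not polyhedral for some nonzero $d\in D$, and apply Lemma 4.1 to this cone. The resulting $W$ and $z$ satisfy $d\in W$ and $z^Td=0$. They also satisfy (10) for $D$ itself. Indeed, if $z=r+w$ with $r\in D^*$ and $w\in W^\perp$, then $r^Td=0$, so $r\in(D+\mathcal Rd)^*$, which is excluded.

Let
$$C_1:=W^\perp+\{\alpha d-\beta z:\ 0<\alpha\le1,\ \alpha\beta\ge1\}.$$
This is a closed convex set with recession cone $W^\perp-\mathcal R_+z$, so b) holds as in part i).

The closed set $C_2+W^\perp$ has barrier cone $D\cap W$, so $z$ is one of its recession directions. Since $C_2+d^\perp$ is closed, $d$ has a minimizer $s$ on $C_2$. For $0<\alpha\le1$,
$$s+\alpha d=(\alpha d-z/\alpha)+(s+z/\alpha)\in C_1+C_2+W^\perp=C_1+C_2.$$
But $s\notin C_1+C_2$, because $d$ is positive on $C_1$. Thus c) fails, a contradiction. $\square$

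The condition in ii) depends on the ambient space. The set $\{(x,y):y\ge x^2\}$ has barrier cone $\{(u,v):v>0\}\cup\{0\}$, and in $\mathcal R^2$ it satisfies the condition in ii) but not the one in i). If the same set is placed in a plane of $\mathcal R^3$, the condition in ii) fails for $d$ normal to that plane.

**Conclusion.** A closed convex set containing the origin can replace the polyhedron in the equivalence of the two closedness conditions only if it is finite-dimensional or its lineality space has finite codimension. For bounded sets and for cones we found exactly when the equivalence holds. The main tool was that cancellation without closedness characterizes finite dimensionality among compact convex sets. For matrices, we also determined all closed convex sets for which the recession cone criterion remains valid.
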